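\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Short Proofs for Bootstrap-based Tests of Similarity of Matched Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhadra, Chakraborty, Sengupta and Lahiri proposed bootstrap tests of whether two
networks on the same nodes have equal, or proportional, probability matrices.
Their main result is that the bootstrap consistently estimates the null
distributions under the stochastic blockmodel. We give a short proof in which one
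application of the central limit theorem and the delta method covers both tests,
for the data and for the resamples. The proof asks less of the community
detection method and gives the limit of the scaling statistic in closed form. We
also prove their consistency theorems for the Chung-Lu and random dot product
graph models under weaker assumptions, without using any theory for estimated
latent positions.
\end{abstract}

\section{Introduction}

Two independent, undirected, simple networks are observed on the nodes
$1,\ldots,n$. Their adjacency matrices satisfy $A_k\sim P_k$ for $k=1,2$, meaning
that the entries $A_k(i,j)$, $i<j$, are independent Bernoulli variables with
means $P_k(i,j)$. We wish to test $H_0:\tau(P_1)=\tau(P_2)$, where $\tau(P)=P$ in
the \emph{equality} problem and $\tau(P)=P/\|P\|_F$ in the \emph{scaling} problem.

\citet{bcsl}, henceforth BCSL, calibrate a Frobenius norm statistic by a
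parametric bootstrap. Their main result is the validity of this bootstrap under
the stochastic blockmodel (SBM). It consists of two limit laws and two bootstrap
approximations (their Theorems 3.1--3.4). They also prove that the tests are
consistent under the Chung-Lu (CL) and random dot product graph (RDPG) models
(their Theorems 3.5--3.8). We follow the numbering of their revised paper; the
first version contains only the CL and RDPG results.

This paper gives simpler proofs of all eight theorems. Under the SBM, we first
discard the event that some node is misclassified. Each statistic is then a
function of finitely many independent binomial proportions. We find its limit
along \emph{every} convergent sequence of null parameters, which is no harder
than finding it at the true parameters, and the bootstrap result follows. Under
the CL and RDPG models, the estimation error is controlled by the action of
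$A-P$ on a few nonrandom vectors, which a second moment bounds.

The tools are classical. Deriving bootstrap consistency from limits along
parameter sequences is the method of \citet{beran}. Passing from exact recovery
of the communities to normality of the block averages goes back to \citet{bc}.
BCSL themselves invoke exact recovery at one point, in proving their Theorem 3.3.
Our RDPG argument combines the basic inequality of least squares with the tangent
space decomposition familiar from low-rank estimation \citep{cr,nw}; see
\citet{vcr} for related expansions of the truncated singular value decomposition.

In related work, \citet{tang} introduced tests of equality and scaling for the
RDPG, and their bound on estimated latent positions underlies the RDPG proofs of
BCSL. \citet{kts} analyze subsampled versions of the BCSL test, also through
latent positions. \citet{nma} and \citet{sgy} study other two-sample statistics
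built from estimated connectivity matrices. We know of no earlier proof of the
SBM bootstrap theorems besides that of BCSL.

Section \ref{sec:setting} recalls the tests, Section \ref{sec:theory} states the
results, and Section \ref{sec:discussion} compares the proofs with the earlier
ones. Complete proofs are in the supplementary materials that follow the
references.

\section{Problem statement and methodology}
\label{sec:setting}

The procedures in this section are those of BCSL. Given an estimate $\hat P_k$
computed from $A_k$, the test statistic is
\[
T=\|\tau(\hat P_1)-\tau(\hat P_2)\|_F .
\]
The estimates are then modified to a null-restricted pair
$\hat P^0=(\hat P_1^0,\hat P_2^0)$, which satisfies
$\tau(\hat P^0_1)=\tau(\hat P^0_2)$. Given the data, one draws
$A_k^*\sim\hat P_k^0$ independently and computes $T^*$ from $(A_1^*,A_2^*)$ in the
same way as $T$. We write $\PP_*$ for probability given the data,
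$\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\|\cdot\|$ for
the Euclidean or spectral norm. If a denominator vanishes or a resampling
probability exceeds one, any convention may be used, since these events have
vanishing probability wherever they arise below.

\subsection{Test of equality}
Here $T$ is called $T_{\rm frob}$, and
\begin{equation}
\hat P_1^0=\hat P_2^0=\tfrac12(\hat P_1+\hat P_2).
\label{eq:pool}
\end{equation}

\subsection{Test of scaling}
Here $P_1,P_2\neq0$, the statistic is called $T_{\rm scale}$, and
\begin{equation}
\hat P_k^0=\tfrac12\|\hat P_k\|_F\,\{\tau(\hat P_1)+\tau(\hat P_2)\},\qquad k=1,2.
\label{eq:scale}
\end{equation}

\subsection{Models and estimators}

\begin{itemize}
\item \textbf{SBM.} There are labels $\bc\in\{1,\ldots,K\}^n$, with $K$ fixed and
known, and $P(i,j)=\omega_{c_ic_j}$ for $i\ne j$. The block $(r,s)$ is the set of
ordered pairs $i\neq j$ with $c_i=r$ and $c_j=s$. The estimate $\hat P$ averages
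$A$ over each block of the estimated labels $\hat\bc$.

\item \textbf{CL.} Here $P=\theta\theta'$ with $\theta\in[0,1]^n$, and
$\hat P=(A\one)(A\one)'/(\one'A\one)$, where $\one$ is the vector of ones. We put
$d=1$ for this model.

\item \textbf{RDPG.} Here $P=XX'$ has fixed rank $d$ and entries in $[0,1]$. The
estimate is $\hat P=U_AS_AU_A'$, where $S_A$ holds the $d$ largest eigenvalues of
$(A'A)^{1/2}$ and $U_A$ holds their eigenvectors.
\end{itemize}

As in the proofs of BCSL, the diagonals of $P$ and $\hat P$ are set to zero under
the SBM and are retained under the other two models.

\section{Theoretical results}
\label{sec:theory}

\subsection{Bootstrap distributional consistency under the SBM}

Under either null hypothesis the two networks share the labels $\bc$, with
community sizes $n_1,\ldots,n_K$. Let $\hat\bc_k$ and $\bc_k^*$ be the labels
estimated from $A_k$ and $A_k^*$. Labelings that define the same partition are
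identified. We use the following conditions, for all $k$, $r$ and $s$.

\begin{itemize}
\item[(C.1)] $n_r/n\to\pi_r>0$.
\item[(C.2)] $\omega_{k,rs}=a_n\omega^0_{k,rs}$ with $\omega^0_{k,rs}$ fixed,
where $a_n\to a\in[0,1]$, $n^2a_n\to\infty$ and $a\omega^0_{k,rs}<1$.
\item[(C.3)] $\PP(\hat\bc_k\ne\bc)\to0$.
\item[(C.4)] $\PP_*(\bc_k^*\ne\hat\bc_k)\to_p0$.
\end{itemize}

These follow from the conditions of the same names in BCSL. Their (C.2) is the
sparse case $a=0$. Their (C.3) and (C.4) require the expected numbers of
misclassified nodes to be $o(n^{-1})$ and $o_p(n^{-1})$, which gives ours by
Markov's inequality.

Index the equality problem by $\ell=1$ and the scaling problem by $\ell=2$. Put
\[
T_{1n}=a_n^{-1/2}\,T_{\rm frob},\qquad T_{2n}=n\sqrt{a_n}\,T_{\rm scale},
\]
and define $T_{\ell n}^*$ with the same factors. Let $G_1,G_2$ be independent
symmetric $K\times K$ matrices whose entries on and above the diagonal are
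independent centered normal variables, with
\[
\operatorname{Var}G_k(r,s)=\kappa_{rs}\,\omega^0_{k,rs}(1-a\omega^0_{k,rs}),
\qquad \kappa_{rr}=2,\quad \kappa_{rs}=1\ \ (r\ne s).
\]
Let $\mu_k$ be the matrix with entries $\sqrt{\pi_r\pi_s}\,\omega^0_{k,rs}$, and
define
\[
T_{1,\infty}=\|G_1-G_2\|_F,\qquad T_{2,\infty}=\|Y-\langle Y,h\rangle h\|_F,
\]
where $Y=G_1/\|\mu_1\|_F-G_2/\|\mu_2\|_F$ and $h=\mu_1/\|\mu_1\|_F$. Finally, let
$\nu$ be the number of pairs $r\le s$ with $\omega^0_{1,rs}>0$.

\begin{theorem}
\label{thm:sbm}
Let $\ell\in\{1,2\}$, and assume the corresponding null hypothesis and
(C.1)--(C.3).
\begin{itemize}
\item[(a)] $T_{\ell n}\to^d T_{\ell,\infty}$. The limit has a continuous
distribution if $\nu\ge\ell$, and is zero otherwise.
\item[(b)] If (C.4) also holds, then
\[
\sup_{y\ge0}\big|\PP_*(T^*_{\ell n}\le y)-\PP(T_{\ell n}\le y)\big|\to_p0 .
\]
\end{itemize}
\end{theorem}

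Part (a) gives Theorems 3.1 and 3.2 of BCSL, and part (b) gives their Theorems
3.3 and 3.4.

\begin{remark}
BCSL describe $T_{2,\infty}^2$ as the sum of the limits of six terms. These group
as $\|Y\|_F^2+\langle Y,h\rangle^2-2\langle Y,h\rangle^2$, once some signs and
square roots are restored in the printed formulas. We have made three other small
corrections. The null hypothesis is used in the proof of their Theorem 3.1 but is
missing from its statement. Their definition of $T_{2n}^*$ has $n^2a_n$ in place
of $n\sqrt{a_n}$. Finally, the nondegeneracy in their Theorem 3.2 needs
$\nu\ge2$, because two models supported on the same single block are always
proportional.
\end{remark}

\subsection{Consistency under the CL and RDPG models}

Following \citet{tang}, BCSL call a test consistent if some threshold for $T$
gives asymptotic level at most $\alpha$ and power tending to one. In their proofs
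the threshold depends on $n$ and may depend on the model parameters. We use the
same notion, so the next theorem, like theirs, does not concern the bootstrap
threshold.

Let $r_k=\tr P_k$, let $\delta(P)$ be the largest row sum of $P$, and let
$\sigma_d(P)$ be its $d$th largest eigenvalue. Put
$\Delta_n=\|\tau(P_1)-\tau(P_2)\|_F$, and let $\varepsilon_n$ be any sequence that
eventually satisfies
\[
\varepsilon_n\ge\sqrt{r_1}+\sqrt{r_2}\quad\text{(equality)},\qquad
\varepsilon_n\ge2\sqrt d\,\big(r_1^{-1/2}+r_2^{-1/2}\big)\quad\text{(scaling)}.
\]

\begin{theorem}
\label{thm:lowrank}
Assume one of the following.
\begin{itemize}
\item[(i)] Both networks follow the CL model and $r_1,r_2\to\infty$. Put $C=2$.
\item[(ii)] Both networks follow the RDPG model, with
$\delta(P_k)/\log n\to\infty$ and $\sigma_d(P_k)\ge c_0\,\delta(P_k)$ for a
constant $c_0>0$. Put $C=8/\sqrt{c_0}$.
\end{itemize}
In either testing problem, reject when $T>C\varepsilon_n/\alpha$. Under $H_0$ the
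rejection probability has upper limit at most $\alpha$. If
$\Delta_n/\varepsilon_n\to\infty$, it tends to one.
\end{theorem}

\begin{remark}[Test of equality]
Under the CL model, the first assumption of BCSL implies
$r_1\ge(\min_i\theta_i)\sum_i\theta_i\gg n^{1-b}$ for every $b>0$, and likewise
for $r_2$. So (i) holds, and their second assumption is not needed. We may take
$\varepsilon_n=2\sqrt n$, so their separation $\Delta_n\gg n^{1/2+b}$ suffices even
for a single $b>0$. Under the RDPG, they assume the same eigenvalue bound,
$\delta(P_k)>(\log n)^{2+\epsilon}$, and $\Delta_n/\Gamma\to\infty$ for a quantity
$\Gamma\ge3(\sqrt{r_1}+\sqrt{r_2})$. Their Theorems 3.5 and 3.6 follow.
\end{remark}

\begin{remark}[Test of scaling]
As printed, Theorems 3.7 and 3.8 of BCSL require $\Delta_n\to\infty$, which cannot
hold because $\Delta_n\le2$. Theorem \ref{thm:lowrank} also gives the nonvacuous
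statements that their proofs address. Their CL proof normalizes by $\|P\|_F/n$,
which turns the condition into $\Delta_n\gg n^{-1/2+b}$, and we may take
$\varepsilon_n=n^{-1/2+b}$. Their RDPG proof uses a threshold of order
$\sum_k\|P_k\|_F^{-1/2}$. This is the order of our smallest $\varepsilon_n$, since
$r_k/\sqrt d\le\|P_k\|_F\le r_k$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The SBM proof of BCSL carries misclassification errors through the block sizes,
the block averages and the statistics. For scaling, it expands $\|\hat P_k\|_F$ and
then six terms of $T_{\rm scale}^2$. These steps are retraced for the resamples
with the help of a new conditional continuous mapping theorem. Lemma
\ref{lem:oracle} replaces all of this and uses only unconditional limit theorems.
It also shows that ordinary strong consistency of the estimated labels is enough.

For the CL model, two second moments replace uniform concentration of the degrees.
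For the RDPG, Lemma \ref{lem:trunc} replaces the latent position theorem of
\citet{tang}. One could instead start from the familiar bound
$\|\hat P-P\|_F\le2\sqrt{2d}\,\|A-P\|$ for rank-$d$ truncation. To reach the
separation rate of BCSL, however, that route needs a bound on $\|A-P\|$ with no
logarithmic loss, such as that of \citet{bvh}. Our argument needs only
$\|A-P\|\le\sigma_d(P)/5$, which the matrix Bernstein inequality supplies.

The reduction used for the SBM relies on a fixed number of parameters. It does
not settle whether the bootstrap is valid under the CL and RDPG models.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}

\begin{center}
{\Large\bf Supplementary materials}
\end{center}

\section{Proof of the bootstrap distributional results}

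Let $n_{rs}$ be the number of ordered pairs in the true block $(r,s)$, so that
$n_{rs}/n^2\to\pi_r\pi_s$. A \emph{block matrix} is a symmetric $n\times n$ matrix
$Q$ with zero diagonal and a constant value $q_{rs}$ on each true block. Give it
the coordinates
\[
x(Q)=\Big(\frac{\sqrt{n_{rs}}}{na_n}\,q_{rs}\Big)_{1\le r,s\le K}.
\]
The map $x$ is linear, $\|Q\|_F=na_n\|x(Q)\|_F$, and $x(P_k)\to\mu_k$.

Let $\bar A_k$ be the block matrix obtained by averaging $A_k$ over the true
blocks. With $t_n=n\sqrt{a_n}\to\infty$, define
\[
\bar T_n=t_n\big\|\tau(x(\bar A_1))-\tau(x(\bar A_2))\big\|_F .
\]
Correct labels give $\hat P_k=\bar A_k$. Hence, in both testing problems,
\begin{equation}
T_{\ell n}=\bar T_n\qquad\text{whenever }\hat\bc_1=\hat\bc_2=\bc .
\label{eq:oracle}
\end{equation}

A \emph{null pair} is a pair $\mathbf Q=(Q_1,Q_2)$ of block matrices with entries
in $[0,1]$ and $\tau(Q_1)=\tau(Q_2)$. Put
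$e_n(\mathbf Q)=\sum_k\|x(Q_k)-\mu_k\|_F$.

\begin{lemma}
\label{lem:oracle}
Assume $H_0$, (C.1) and (C.2). Take any nonrandom sequence of null pairs with
$e_n(\mathbf Q)\to0$, and let $A_k\sim Q_k$ independently. Then
$x(\bar A_k)\to_p\mu_k$ and $\bar T_n\to^dT_{\ell,\infty}$.
\end{lemma}

\begin{proof}
Let $W_k=t_n\{x(\bar A_k)-x(Q_k)\}$. Its $(r,s)$ entry is the sum of the
$n_{rs}/\kappa_{rs}$ independent centered variables
\[
\kappa_{rs}\{A_k(i,j)-q_{k,rs}\}\big/\sqrt{n_{rs}a_n},
\]
one for each unordered pair in the block. These are bounded by
$2/\sqrt{n_{rs}a_n}\to0$. Their total variance is
$\kappa_{rs}q_{k,rs}(1-q_{k,rs})/a_n$, which tends to $\operatorname{Var}G_k(r,s)$.
So $W_k(r,s)\to^dG_k(r,s)$, by Lindeberg's theorem if this limit is positive and by
Chebyshev's inequality if it is zero. Entries with different $(k,r,s)$, $r\le s$,
are independent. Therefore $(W_1,W_2)\to^d(G_1,G_2)$, and in particular
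$x(\bar A_k)\to_p\mu_k$.

Since $\tau$ is continuously differentiable near $\mu_k$, and both $x(\bar A_k)$
and $x(Q_k)$ approach $\mu_k$,
\[
t_n\{\tau(x(\bar A_k))-\tau(x(Q_k))\}=\tau'(\mu_k)W_k+o_p(1),\qquad k=1,2.
\]
Subtract these two relations. The terms $\tau(x(Q_k))$ cancel because $\mathbf Q$
is a null pair, so
\[
\bar T_n\to^d\|\tau'(\mu_1)G_1-\tau'(\mu_2)G_2\|_F .
\]
For equality, $\tau'$ is the identity. For scaling, $\tau(\mu_1)=\tau(\mu_2)=h$ and
$\tau'(\mu_k)W=(W-\langle W,h\rangle h)/\|\mu_k\|_F$. In each case the limit is
$T_{\ell,\infty}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sbm}(a)}

Convergence follows from Lemma \ref{lem:oracle} with $\mathbf Q=(P_1,P_2)$,
together with \eqref{eq:oracle} and (C.3).

The matrix $G_1-G_2$ (for $\ell=1$) or $Y$ (for $\ell=2$) is a nonsingular Gaussian
vector in the $\nu$-dimensional space of symmetric matrices that vanish wherever
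$\mu_1$ does. Projecting out $h$ removes one dimension. Thus $T_{\ell,\infty}$ is
the norm of a nonsingular Gaussian vector of dimension $\nu-\ell+1$. It is zero if
this dimension is zero. Otherwise it has no atoms, since spheres have Lebesgue
measure zero. \qed

\subsection{Proof of Theorem \ref{thm:sbm}(b)}

By (C.3) we may work on the event $\hat\bc_1=\hat\bc_2=\bc$. There the
$\hat P_k^0$ are block matrices, and their coordinates are obtained by applying
formula \eqref{eq:pool} or \eqref{eq:scale} to $(x(\bar A_1),x(\bar A_2))$. That
formula is continuous at $(\mu_1,\mu_2)$ and leaves this point fixed, so
$e_n(\hat P^0)\to_p0$. In particular, the block values of $\hat P_k^0$ tend to
$a\omega^0_{k,rs}<1$. Hence there are constants $\eta_n\to0$ such that the set
\[
\mathcal N_n=\{\text{null pairs }\mathbf Q:\ e_n(\mathbf Q)\le\eta_n\}
\]
contains $(P_1,P_2)$, and contains $\hat P^0$ with probability tending to one.

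Suppose $\nu\ge\ell$, so that the distribution function $F$ of $T_{\ell,\infty}$ is
continuous. Weak convergence to $F$ is then uniform, by P\'olya's theorem. Writing
$\PP_{\mathbf Q}$ for probability when $A_k\sim Q_k$, we get
\[
\psi_n:=\sup_{\mathbf Q\in\mathcal N_n}\ \sup_y
\big|\PP_{\mathbf Q}(\bar T_n\le y)-F(y)\big|\to0
\]
by applying Lemma \ref{lem:oracle} to pairs that come within $1/n$ of the outer
supremum. Given the data, the resamples have law $\PP_{\mathbf Q}$ with
$\mathbf Q=\hat P^0$. So when $\hat P^0\in\mathcal N_n$, applying
\eqref{eq:oracle} to the resamples gives
\[
\sup_y\big|\PP_*(T^*_{\ell n}\le y)-F(y)\big|
\le\psi_n+\sum_{k=1}^2\PP_*(\bc_k^*\ne\hat\bc_k).
\]
The right side is $o_p(1)$ by (C.4). By part (a), $\PP(T_{\ell n}\le y)$ also
converges uniformly to $F(y)$, and the claim follows.

Finally, suppose $\nu=\ell-1$. Blocks with $\omega^0_{k,rs}=0$ contain no edges in
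the data or the resamples. If $\ell=2$, the remaining block has an expected edge
count of order $n^2a_n\to\infty$ in both. So, with probability tending to one, the
four fitted matrices are all zero ($\ell=1$) or all positive multiples of one matrix
($\ell=2$). Thus $\PP(T_{\ell n}=0)\to1$ and $\PP_*(T_{\ell n}^*=0)\to_p1$. \qed

\section{Proof of the consistency results}

We begin with a deterministic bound for the RDPG estimate.

\begin{lemma}
\label{lem:trunc}
Let $P$ be positive semidefinite of rank $d$, let $\sigma=\sigma_d(P)$, and let
$\Pi$ be the orthogonal projection onto its range. If $A=P+N$ is symmetric and
$\|N\|\le\sigma/5$, then $\hat P=U_AS_AU_A'$ satisfies
$\|\hat P-P\|_F\le8\|N\Pi\|_F$.
\end{lemma}

\begin{proof}
By Weyl's inequality, $d$ eigenvalues of $A$ are at least $4\sigma/5$ and the others
have modulus at most $\sigma/5$. Hence
$0\preceq\hat P\preceq\frac{5}{4\sigma}\hat P^2$, and by the Eckart--Young theorem
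$\hat P$ is a closest rank-$d$ matrix to $A$. With $R=\hat P-P$, the inequality
$\|A-\hat P\|_F^2\le\|A-P\|_F^2$ reads $\|R\|_F^2\le2\langle N,R\rangle$.

Let $\Pi_\perp=I-\Pi$. Since $P\Pi_\perp=0$, we have $R\Pi_\perp=\hat P\Pi_\perp$
and
\[
R=R\Pi+\Pi R\Pi_\perp+\Pi_\perp\hat P\Pi_\perp .
\]
By the Cauchy--Schwarz inequality, each of the first two terms has inner product at
most $\|N\Pi\|_F\|R\|_F$ with $N$. The third term is positive semidefinite, so
\[
\langle N,\Pi_\perp\hat P\Pi_\perp\rangle
\le\|N\|\tr(\Pi_\perp\hat P\Pi_\perp)
\le\frac\sigma5\cdot\frac5{4\sigma}\,\|\hat P\Pi_\perp\|_F^2
\le\frac14\|R\|_F^2 .
\]
Therefore $\|R\|_F^2\le4\|N\Pi\|_F\|R\|_F+\frac12\|R\|_F^2$, which gives the bound.
\end{proof}

We also use the matrix Bernstein inequality \citep[Theorem 1.4]{tropp}. If the
$M_i$ are independent, centered, symmetric $n\times n$ matrices with $\|M_i\|\le1$
and $\|\sum_i\EE M_i^2\|\le v$, then for $t>0$,
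\begin{equation}
\PP\Big(\Big\|\sum_iM_i\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2v+2t/3}\Big).
\label{eq:bern}
\end{equation}

\begin{lemma}
\label{lem:rate}
Let $A\sim P$ be either network in Theorem \ref{thm:lowrank}, and let $r=\tr P$.
Then $\|\hat P-P\|_F/\sqrt r\le\xi_n+o_p(1)$ for some $\xi_n\ge0$ with
$\EE\xi_n\le C$.
\end{lemma}

\begin{proof}
The matrix $N=A-P$ has a nonrandom diagonal and independent centered entries above
it. So $\EE N^2$ is diagonal, with
\begin{equation}
(\EE N^2)(i,i)=P(i,i)^2+\sum_{j\ne i}P(i,j)\{1-P(i,j)\}\le\sum_jP(i,j).
\label{eq:moment}
\end{equation}

\emph{CL model.} Let $S=\sum_i\theta_i$, so that $S\ge\|\theta\|^2=r\to\infty$. Put
$u=A\one/S$. Then $u-\theta=N\one/S$, and \eqref{eq:moment} gives
$\EE\|u-\theta\|^2\le1$. The variable $\one'A\one$ has mean $S^2-r$ and variance at
most $2S^2$, so $\lambda:=S^2/(\one'A\one)=1+O_p(1/S)$. Since
$\hat P=\lambda uu'$ and $\|u\|^2=O_p(r)$,
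\[
\|\hat P-P\|_F\le2\|\theta\|\,\|u-\theta\|+\|u-\theta\|^2+|\lambda-1|\,\|u\|^2
=2\sqrt r\,\|u-\theta\|+O_p(1).
\]
Take $\xi_n=2\|u-\theta\|$.

\emph{RDPG model.} Write $\delta=\delta(P)$. The matrix $A-\EE A$ is a sum of
independent matrices, one for each pair $i<j$, to which \eqref{eq:bern} applies
with $v=\delta$. Take $t=c_0\delta/10$; the bound tends to zero because
$\delta/\log n\to\infty$. Also $\|\EE A-P\|=\max_iP(i,i)\le1$. Hence
$\|N\|\le c_0\delta/5\le\sigma_d(P)/5$ with probability tending to one. By Lemma
\ref{lem:trunc} we may take $\xi_n=8\|N\Pi\|_F/\sqrt r$, since \eqref{eq:moment}
gives
\[
\EE\|N\Pi\|_F^2=\tr(\Pi\,\EE N^2)\le d\delta\le d\sigma_d(P)/c_0\le r/c_0 .
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lowrank}}

By the triangle inequality,
$|T-\Delta_n|\le\sum_k\|\tau(\hat P_k)-\tau(P_k)\|_F$. In the scaling problem,
adding and subtracting $\hat P_k/\|P_k\|_F$ and using $\|P_k\|_F\ge r_k/\sqrt d$
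gives
\[
\|\tau(\hat P_k)-\tau(P_k)\|_F\le\frac{2\|\hat P_k-P_k\|_F}{\|P_k\|_F}
\le\frac{2\sqrt d}{\sqrt{r_k}}\cdot\frac{\|\hat P_k-P_k\|_F}{\sqrt{r_k}} .
\]
So in both problems $|T-\Delta_n|/\varepsilon_n$ is at most a convex combination,
with nonrandom weights, of the two ratios $\|\hat P_k-P_k\|_F/\sqrt{r_k}$. Lemma
\ref{lem:rate} and Markov's inequality yield
\[
\limsup_{n\to\infty}\PP\big(|T-\Delta_n|>M\varepsilon_n\big)\le C/M
\qquad\text{for every }M>0 .
\]
Under $H_0$ we have $\Delta_n=0$, and $M=C/\alpha$ gives the level. If
$\Delta_n/\varepsilon_n\to\infty$, then for any fixed $M$ and all large $n$,
failure to reject implies $|T-\Delta_n|>M\varepsilon_n$. Letting $M\to\infty$ shows
that the power tends to one. \qed

\end{document}
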